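\documentclass[conference,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Multi-Sensor Sparse Recovery at the Known-Support Rate\\ for Arbitrary Diagonal Sensor Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $C$ sensors with diagonal profiles share one sampling matrix. To determine a signal supported on $\Delta$, each sensor needs at least $\alpha(\Delta)$ measurements, even if $\Delta$ is known. Up to rounding, $\alpha(\Delta)$ is the least number of groups into which $\Delta$ splits so that the sensor responses within each group are linearly independent. Existing guarantees depend on the angles between these responses, and can exceed this bound by a factor of order $C$. We show that the bound is attained, up to logarithmic factors, in polynomial time and without knowledge of the support. For random sign sampling this holds for every profile and every fixed signal, and conditioning affects the number of measurements only through a double logarithm. In particular, whenever any $C$ responses are independent, about $1+s/C$ measurements per sensor recover an $s$-sparse signal, however it is clustered. For Fourier sampling we obtain the same rate, with a single logarithm of the conditioning, for every profile and for typical supports inside any prescribed region. Basis pursuit provably does not attain this rate.
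\end{abstract}

\section{Introduction}
Compressed sensing (CS) recovers a sparse vector efficiently from almost as few measurements as would be needed if its support were known. This paper asks whether the same is true when several sensors observe the vector at once.

\subsection{System model}
We study the \emph{identical sampling} model of Chun and Adcock \cite{CA16,CA17}. Sensor $c$ records
\[
y_c=\tilde A H_c x+e_c\in\bbC^p,\qquad c=1,\ldots,C,
\]
and we stack these equations as $y=Ax+e$. There are $m=pC$ measurements in total. The sensor profiles $H_c=\mathrm{diag}(h_c)\in\bbC^{N\times N}$ are known and satisfy $\sum_c H_c^*H_c=I$. The rows of $\sqrt p\,\tilde A$ are independent copies of $a^*$, where $a\sim G$, $\bbE aa^*=I$ and $\|a\|_\infty^2\le\mu$.

The \emph{signature} of coordinate $j$ is the unit vector
\[
g_j=(h_{1,j},\ldots,h_{C,j})^T\in\bbC^C .
\]
After a permutation of rows, column $j$ of $A$ is the Kronecker product of column $j$ of $\tilde A$ with $g_j$.

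\subsection{Applications}
With Fourier sampling this is the SENSE model of parallel MRI \cite{SENSE}, in which $p$ governs the scan time. Further applications are described in \cite{CA17}. Profiles are usually dictated by the hardware, and nearby coordinates tend to have nearly parallel signatures. It is therefore important to know what a \emph{given} array can achieve.

\subsection{Contributions}
Chun and Adcock \cite{CA16} proved that basis pursuit recovers a sparse and $\lambda$-distributed vector once $p\gtrsim\mu\,(\lambda s\Upsilon_{\mathrm{identical}}/C)$, up to logarithms. The bracketed quantity bounds the absolute row sums of the Gram matrix $(g_i^*g_j)_{i,j\in\Delta}$ of the support $\Delta$. For signals with random signs, the results of Adcock, Boyer and Brugiapaglia \cite{ABB} replace row sums by the spectral norm. The uniform guarantees of \cite{CA20}, specialized to diagonal profiles and canonical sparsity, require $p\gtrsim s$. None of these shows a benefit from extra sensors when the signatures on $\Delta$ are nearly parallel.

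The evident obstruction to recovery, on the other hand, involves only linear dependence. It is $p\ge\alpha(\Delta)$, where
\[
\alpha(\Delta)=\max_{\emptyset\ne J\subseteq\Delta}\frac{|J|}{\dim\operatorname{span}\{g_j:j\in J\}} .
\]
We show that this condition is also sufficient for efficient recovery, up to logarithmic factors.
\begin{itemize}
\item For random sign sampling, $p$ of order $\alpha(\Delta)\log^5(2N\omega/\varepsilon)$ suffices for every profile and every fixed signal (Corollary \ref{c:exact}). Here $\varepsilon$ is the failure probability, and $2^{\omega}$ bounds the conditioning and the dynamic range. Theorem \ref{t:sign} is a version with noise.
\item For general incoherent distributions we obtain the same rate with one further factor, logarithmic in the conditioning, under an anti-concentration condition on $\Delta$ (Theorem \ref{t:gen}). For Fourier sampling the condition holds for a random subset of any prescribed region (Corollary \ref{c:fourier}).
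\item Basis pursuit can need $p\gtrsim s$ when $\alpha(\Delta)=1$ and the problem is polynomially conditioned (Proposition \ref{p:bp}).
\end{itemize}

Our decoders mix the sensor outputs so that the signatures on the support become well separated. The right mixing depends on the unknown support, and must be learned from far fewer than $C$ samples when $\alpha(\Delta)$ is small.

Several ingredients have precedents. The mixing is a regularized form of the scalings of Tyler \cite{Tyler} and Forster \cite{Forster}, and of operator scaling \cite{GGOW}. We double weights as in Clarkson's algorithm \cite{Clarkson}, and our second decoder uses the potentials of sparse Bayesian learning \cite{WR}. Adding noise in order to reuse samples comes from adaptive data analysis \cite{Dwork}, and we account for this reuse one coordinate at a time, in the spirit of \cite{FZ}. Learned preconditioners have also been used in sparse regression. Kelner et al.\ \cite{KKMR} treat designs with latent structure. Chandrasekaran, Meka and Stavropoulos \cite{CMS} treat arbitrary designs, with doubly logarithmic dependence on the condition number, but need a uniformly random support and a superlinear polynomial number of samples in $s$.

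\subsection{Notation}
Unmarked norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. We write $A_S$ and $x_S$ for the restrictions to an index set $S$. The partial trace over the first factor of $\bbC^K\otimes\bbC^C$ is $\tr_1$. Constants in $\lesssim$ are universal. Running times count arithmetic operations, including square roots, comparisons and draws of uniform or Gaussian numbers. Passing to the span of the signatures, we assume $C\le N$. Supports are nonempty, and $0<\delta,\varepsilon\le1/2$.

\section{Abstract framework}

\subsection{A necessary condition}
\begin{proposition}\label{p:lower}
Let $\tilde A$ be any matrix with $p<\alpha(\Delta)$ rows. Then every $x$ with support $\Delta$ gives the same data as infinitely many other vectors with support $\Delta$.
\end{proposition}
\begin{proof}
Let $J$ attain the maximum defining $\alpha(\Delta)$. The columns of $A_J$ lie in $\bbC^p\otimes\operatorname{span}\{g_j:j\in J\}$, whose dimension is less than $|J|$. Add small multiples of a null vector of $A_J$ to $x$.
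\end{proof}

\subsection{Signal model}
To treat noise we need a quantitative version of $\alpha$.

\begin{definition}[Spread supports]\label{d:spread}
Let $k,\chi\ge1$. A set $\Delta$ is $(k,\chi)$-spread if there is a matrix $I\preceq Q_*\preceq\chi^2I$ such that
\[
\sum_{j\in\Delta}w_jw_j^*\preceq kI,\qquad w_j=Q_*^{-1/2}g_j/\|Q_*^{-1/2}g_j\| .
\]
\end{definition}

Every set is $(N,1)$-spread, so we assume $k\le N$. For $\chi=1$, the least admissible $k$ is the spectral norm of the Gram matrix discussed above. Taking traces on $\operatorname{span}\{w_j:j\in J\}$ shows that $k\ge\alpha(\Delta)$ for all $\chi$.

Conversely, let $q\ge\alpha(\Delta)$ be an integer. The Rado--Horn theorem \cite{Horn} says that $\Delta$ can be partitioned into $q$ classes, each with linearly independent signatures.

\begin{proposition}\label{p:spread}
Suppose that $\Delta$ is partitioned into $q$ classes whose signature matrices are injective with smallest singular values at least $\sigma\in(0,1]$. Then $\Delta$ is $(2q,\chi)$-spread with $\chi^2=8C\sigma^{-2\log_2(8C)}$.
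\end{proposition}
\begin{proof}
Write $m_j=g_j^*Q^{-1}g_j$. The map
\[
f(Q)=I+\frac1{2q}\sum_{j\in\Delta}m_j^{-1}g_jg_j^*
\]
preserves order. Hence its iterates from $I$ increase, and each satisfies $Q\preceq f(Q)$. Fix an iterate and put $d(t)=\tr(I+tQ^{-1})^{-1}=\tr[(Q+tI)^{-1}Q]$. Concavity of $m\mapsto m/(1+tm)$ gives
\[
d(t)\le\frac Ct+\frac1{2q}\sum_{j\in\Delta}\frac{g_j^*(Q+tI)^{-1}g_j}{m_j}\le\frac Ct+\frac1{2q}\sum_{j\in\Delta}\frac1{1+tm_j}.
\]
A class with signature matrix $E$ contributes at most $\tr(I+tE^*Q^{-1}E)^{-1}$ to the last sum. By the Courant--Fischer theorem this is at most $d(\sigma^2t)$. Thus $d(t)\le C/t+d(\sigma^2t)/2$.

For $t_i=8C\sigma^{-2i}$, induction gives $d(t_i)\le1/4+2^{-i}C$. When $i=\lfloor\log_2(8C)\rfloor$ this is below $1/2$, which forces $Q\preceq t_iI\preceq\chi^2I$. The iterates therefore converge, and their limit $Q_*=f(Q_*)$ has the required properties.
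\end{proof}

\subsection{Recovery with known support}
\begin{lemma}\label{l:gram}
Let $\Delta$ be $(k,\chi)$-spread. Let $a_1,\ldots,a_N\in\bbC^K$ be the columns of a matrix of $K$ independent rows from $G$, scaled by $K^{-1/2}$. With probability at least $1-Ne^{-K/(8\mu k)}$, the Gram matrix of $(a_j\otimes w_j)_{j\in\Delta}$ is $\succeq I/2$. For $K=p$, this event implies $\|Az\|\ge\|z\|/(\sqrt2\chi)$ for all $z$ supported on $\Delta$.
\end{lemma}
\begin{proof}
The Gram matrix has mean $I$. It is a sum of $K$ independent positive semidefinite matrices of norm at most $\mu k/K$. The matrix Chernoff inequality \cite[Thm.~1.1]{Tropp} gives the first claim. For the second, use $\|Az\|\ge\|(I\otimes Q_*^{-1/2})Az\|$ and $\|Q_*^{-1/2}g_j\|\ge1/\chi$.
\end{proof}

\section{Results for diagonal sensor profile matrices}

\subsection{Random sign sampling}
In this subsection the entries of $\sqrt p\,\tilde A$ are independent uniform signs. For a large universal integer $D_0$, put
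\[
D=D_0\lceil N\varepsilon^{-1}\log(1/\delta)\rceil,\qquad L=\log D .
\]

\begin{theorem}\label{t:sign}
Given $k,\delta,\varepsilon$, there are an integer $p\lesssim kL^5$ and a randomized decoder, using $D^{O(1)}$ operations, with the following property. Fix any profiles, any $(k,\chi)$-spread set $\Delta$ and any $x$ with $\|x\|\le1$. Suppose that
\[
\|e\|+\|x_{\Delta^c}\|_1\le\delta,\qquad \min_{j\in\Delta}|x_j|\ge D^{10}\chi\delta ,
\]
where $e$ may depend on $\tilde A$. Then, with probability at least $1-\varepsilon$, the decoder returns $\Delta$, and the least-squares solution $\hat x$ supported on $\Delta$ satisfies $\|\hat x-x\|\le3\chi\delta$.
\end{theorem}

The decoder is given neither $\chi$ nor $Q_*$. We describe it first, then prove two deterministic lemmas and the theorem.

\subsubsection{The decoder}
Universal constants $c_0,c_1,c_2,D_0$ are chosen sufficiently large, in that order. Set
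\[
\ell=\lceil c_0L\rceil,\quad B=\lceil c_1L^2\rceil,\quad\gamma^2=\lceil c_2kL\rceil,\quad K=\gamma^2\ell,\quad p=\ell BK .
\]
The decoder makes $\ell$ \emph{passes}. Each pass has its own $B$ \emph{batches} of $K$ rows. After rescaling, batch $b$ reads $y_b=A_bx+e_b$. Column $j$ of $A_b$ is $a_{b,j}\otimes g_j$, with $a_{b,j}\in\{\pm K^{-1/2}\}^K$.

The state consists of a set $S$ of accepted indices, weights $\pi_j>0$ and a matrix $Q\succeq I$. Let $T$ be the inverse Cholesky factor of $Q$, so that $T^*T=Q^{-1}$. Define
\begin{gather*}
\nu_j^2=\delta^2+\|Tg_j\|^2,\qquad u_j=Tg_j/\nu_j,\qquad W_b=(I\otimes T)A_{b,S},\\
\Pi_b=W_b(\delta^2I+W_b^*W_b)^{-1}W_b^*,\qquad r_b=(I-\Pi_b)(I\otimes T)y_b .
\end{gather*}
Thus $r_b$ is the residual after mixing the sensors and fitting the accepted columns by ridge regression. Note that $\|u_j\|\le1$ and $0\preceq\Pi_b\preceq I$. Define also
\[
F(Q)=\sum_{j=1}^N\frac{\pi_j}{\nu_j^2}g_jg_j^*+\frac1{4kB}\sum_{b=1}^B\tr_1\!\Big[A_{b,S}\big(\delta^2I+A_{b,S}^*(I\otimes Q^{-1})A_{b,S}\big)^{-1}A_{b,S}^*\Big].
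\]
For $r\in\bbC^K\otimes\bbC^C$, let
\[
z_j(r)=(I\otimes u_j^*)r,\qquad [r]_{b,j}=\max\{\|z_j(r)\|/\gamma,\ |a_{b,j}^*z_j(r)|\}.
\]
This is a seminorm, and it is bounded by $\|r\|$.

Start with $S=\emptyset$. At the start of each pass keep $S$, but reset $Q=I$ and $\pi_j=D^{-3}$. Run through the \emph{levels} $\Theta=2D^2,D^2,D^2/2,\ldots$ as long as $\Theta\ge D^{20}\delta^2$. At each level, perform the following \emph{step} $D^3$ times.
\begin{enumerate}
\item While $F(Q)\not\preceq2Q$, replace $Q$ by $I+F(Q)$.
\item Independently draw a uniform batch $b$, a number $\tau>0$ with $\tau^2/\Theta$ uniform on $[D^{-5},1+D^{-5}]$, and a standard complex Gaussian vector $\zeta$. Put $\tilde r=r_b+\tau\zeta/(4\sqrt\ell)$.
\item For all $j\notin S$ simultaneously: if $\|z_j(\tilde r)\|>\gamma\tau$, double $\pi_j$. Otherwise, if $|a_{b,j}^*z_j(\tilde r)|>\tau$, add $j$ to $S$.
\end{enumerate}
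After the last pass, return $S$. A pass has at most $D^4$ steps. Quantities attached to a step are evaluated after item 1.

\subsubsection{Deterministic estimates}
\begin{lemma}\label{l:balance}
Within a pass, $Q$ is nondecreasing and always satisfies $Q\preceq I+F(Q)$. The decoder uses $D^{O(1)}$ operations. At every step,
\begin{equation}\label{bal}
\sum_j\pi_ju_ju_j^*\preceq2I,\qquad\tr_1\Pi_b\preceq8kB\,I\quad(b=1,\ldots,B).
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
TF(Q)T^*=\sum_j\pi_ju_ju_j^*+\frac1{4kB}\sum_b\tr_1\Pi_b ,
\]
so $F(Q)\preceq2Q$ implies \eqref{bal}. The map $F$ is nondecreasing in $Q$ and in $\pi$. It is also nondecreasing in $S$, because $\Pi_b=I-(I+\delta^{-2}W_bW_b^*)^{-1}$. Hence every update preserves $Q\preceq I+F(Q)$, and $Q$ never decreases.

Each iteration of item 1 at least doubles $\det Q$. On the other hand, $F(Q)\preceq\delta^{-2}(N+\sum_j\pi_j)I$ and $\pi_j\le2^{D^4}$. So there are $D^{O(1)}$ iterations.
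\end{proof}

The mixing may nearly annihilate some signatures on $\Delta$. The next lemma bounds their number by the total weight, no matter how large $S$ is.

\begin{lemma}\label{l:count}
Suppose that $Q\preceq I+F(Q)$, that $S\subseteq\Delta$, and that the Gram matrix of $(a_{b,j}\otimes w_j)_{j\in\Delta}$ is $\succeq I/2$ for each $b$. Then
\[
\#\{j\in\Delta:\ g_j^*Q^{-1}g_j\le(D\chi)^{-2}\}\le4k\Big(CD^{-2}+\sum_j\pi_j\Big).
\]
\end{lemma}
\begin{proof}
Put $Q_1=D^2Q_*$, $X=(Q+Q_1)^{-1}$, $M=Q_1^{1/2}Q^{-1}Q_1^{1/2}$ and
\[
d=\tr(XQ)=\tr(I+M)^{-1}.
\]
Then $d\le\tr X+\tr(XF(Q))$, and $\tr X\le CD^{-2}$. Since $X\preceq Q^{-1}$, the first sum in $F$ contributes at most $\sum_j\pi_j$.

For the second sum, fix $b$. Let the columns of $V$ be an orthonormal basis of the range of $(I\otimes Q_1^{-1/2})A_{b,S}$. The Gram hypothesis gives
\[
\tr_1(VV^*)\preceq2\sum_{j\in S}w_jw_j^*\preceq2kI .
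\]
Let $\mathcal M=I\otimes M$. Dropping $\delta^2I$ can only increase the contribution of batch $b$. After a change of basis, and before the factor $1/(4kB)$, that contribution is therefore at most
\[
\tr\big[(V^*\mathcal MV)^{-1}\big(I-V^*(I+\mathcal M)^{-1}V\big)\big]
\le\tr(I+V^*\mathcal MV)^{-1}\le\tr\big[V^*(I+\mathcal M)^{-1}V\big]\le2kd .
\]
The first two inequalities both use $(V^*YV)^{-1}\preceq V^*Y^{-1}V$ for $Y\succ0$. It follows that $d\le CD^{-2}+\sum_j\pi_j+d/2$.

Finally,
\[
kd\ge\sum_{j\in\Delta}w_j^*(I+M)^{-1}w_j\ge\sum_{j\in\Delta}\frac1{1+w_j^*Mw_j},
\]
and $w_j^*Mw_j=g_j^*Q^{-1}g_j/g_j^*Q_1^{-1}g_j\le D^2\chi^2g_j^*Q^{-1}g_j$. So each index being counted contributes at least $1/2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{t:sign}}
We show that a pass typically finds half of the missing indices. The main issue is that the batches are reused adaptively. We will see that each missing coordinate influences only a minority of them.

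\emph{Part 1: removing the noise.}
Absorb the contribution of $x_{\Delta^c}$ into $e$. As $A$ has unit columns, still $\|e\|\le\delta$, and so $\|e_b\|^2\le\ell B\delta^2\le D\delta^2$.

Call the sequence of triples $(b,\tau,\tilde r)$ the \emph{transcript}. Together with $\tilde A$, it determines all states. Fix $\tilde A$ and $e$, and compare the laws of the transcript with and without $e$. Given the past, $e$ shifts the mean of $\tilde r$ by a vector of norm at most $\|e_b\|$. The variance is $\tau^2/(16\ell)\ge D^{14}\delta^2$, and there are at most $D^5$ steps overall. So the relative entropy is at most $D^{-8}$. By Pinsker's inequality, at a cost of $D^{-4}$ in probability, we may assume that $e=0$ and that $x$ is supported on $\Delta$.

Now consider one pass, and condition on the earlier ones. The signs of this pass are independent of them. Suppose that $S\subseteq\Delta$ initially. Write $U=\Delta\setminus S$, let $U_0$ be its initial value, and put
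\[
\xi_j=|x_j|\nu_j .
\]
By Lemma \ref{l:balance}, $\xi_j$ is nonincreasing during the pass. Call batch $b$ \emph{fresh} for $j\in U$ at step $t$ if
\[
\sum_{i<t:\ b_i=b}\xi_j(i)^2/\tau_i^2\le2^{-11}.
\]

\emph{Part 2: reusing a batch.}
We claim that, except with probability $D^{-4}$, no index outside $\Delta$ is accepted, and
\begin{equation}\label{visible}
\xi_j^2\le100\,[r_b]_{b,j}^2+2\delta^2\qquad\text{whenever $j\in U$ and $b$ is fresh for $j$.}
\end{equation}
We use Hoeffding's inequality in the following form. For fixed $z\in\bbC^K$ and $a$ uniform on $\{\pm K^{-1/2}\}^K$,
\begin{equation}\label{hoeff}
\bbP\big(|a^*z|>\theta\|z\|/\gamma\big)\le4e^{-\theta^2\ell/2}.
\end{equation}

Fix an index $j$ that is not initially in $S$. Consider the modified pass in which the acceptance test for $j$ is skipped. It agrees with the true pass until $j$ is accepted. Its states are functions of the transcript and of the signs in the other columns.

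If $j\notin\Delta$, the modified pass is independent of the signs in column $j$. Acceptance of $j$ would require $|a_{b,j}^*z_j(\tilde r)|>\|z_j(\tilde r)\|/\gamma$. By \eqref{hoeff}, this has probability at most $4e^{-\ell/2}$ per step.

Now let $j\in\Delta$, fix $b$ and $t$, and write $a=a_{b,j}$. Let $y_b'=y_b-x_j\,a\otimes g_j$. At step $t$ of the modified pass, put
\[
z'=z_j\big((I-\Pi_b)(I\otimes T)y_b'\big),\qquad\Omega=(I\otimes u_j^*)\Pi_b(I\otimes u_j).
\]
We have $0\preceq\Omega\preceq I$. By \eqref{bal}, $\tr\Omega\le8kB\le K/8$ when $c_2$ is large. Let $\mathcal E$ be the event that $b$ is fresh for $j$ at step $t$ and that
\[
|a^*z'|>\|z'\|/(4\gamma)\quad\text{or}\quad a^*\Omega a>1/4 .
\]

Let $\bbP_0$ be the law of the modified pass when $y_b$ is replaced by $y_b'$. Under $\bbP_0$, the vector $a$ is independent of the transcript and of all other signs. The Hanson--Wright inequality \cite{RV} gives $\bbP_0(a^*\Omega a>1/4)\le2e^{-cK}$ for a universal $c>0$. Together with \eqref{hoeff}, this yields $\bbP_0(\mathcal E)\le5e^{-\ell/32}$.

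Given all the signs, the likelihood ratio of the first $t-1$ steps with respect to $\bbP_0$ is
\[
\Lambda=\exp\sum_{i<t}\big(2\operatorname{Re}v_i^*\zeta_i-\|v_i\|^2\big).
\]
Here $v_i$ is the shift of the mean of $\tilde r$ divided by $\tau_i/(4\sqrt\ell)$, and is determined before $\zeta_i$ is drawn. It vanishes unless $b_i=b$, and $\|v_i\|^2\le16\ell\,\xi_j(i)^2/\tau_i^2$. Successive Gaussian integration gives $\bbE_0[\Lambda^2\exp(-2\sum_i\|v_i\|^2)]=1$. On $\mathcal E$ we have $\sum_i\|v_i\|^2\le\ell/128$. By the Cauchy--Schwarz inequality,
\[
\bbP(\mathcal E)=\bbE_0[\Lambda1_{\mathcal E}]\le\big(e^{\ell/64}\,\bbP_0(\mathcal E)\big)^{1/2}\le3e^{-\ell/128}.
\]
For large $c_0$, a union bound over $j,b,t$ excludes all these events.

It remains to deduce \eqref{visible}. If $\|Tg_j\|<\delta$, then $\xi_j^2\le2\delta^2$. Otherwise $\|u_j\|^2\ge1/2$. The vector $z=z_j(r_b)$ equals $z'+x_j\nu_j(\|u_j\|^2I-\Omega)a$, so $\|z-z'\|\le\xi_j$. Outside $\mathcal E$, and since $\gamma\ge2$,
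\[
|a^*z|\ge\frac{\xi_j}4-\frac{\|z\|+\xi_j}{4\gamma}\ge\frac{\xi_j}8-\frac{\|z\|}{4\gamma}.
\]
Hence $[r_b]_{b,j}\ge\xi_j/10$, which proves the claim.

\emph{Part 3: a good event.}
Let $\bbE_t$ denote expectation given all the signs and all steps before $t$. For $j\in U_0$, define at step $t$
\[
X_{j,t}=1\{[r_{b_t}]_{b_t,j}>2\tau_t\},\qquad Y_{j,t}=\min\{1,\xi_j^2/\tau_t^2\},
\]
and set both to zero once $j$ has been accepted. Let $\mathcal G$ be the event that the claim of Part 2 holds, together with the following.
\begin{itemize}
\item[(a)] At every step, $[\tilde r-r_b]_{b,j}\le\tau/2$ for all $j$.
\item[(b)] The Gram hypothesis of Lemma \ref{l:count} holds.
\item[(c)] For all $j\in U_0$ and all $n$,
\[
\sum_{t\le n}\bbE_tX_{j,t}\le2\sum_{t\le n}X_{j,t}+2\ell,\qquad\sum_{t\le n}Y_{j,t}\le2\sum_{t\le n}\bbE_tY_{j,t}+\ell .
\]
\end{itemize}
Property (a) says that $[\zeta]_{b,j}\le2\sqrt\ell$. This fails with probability at most $e^{-4\ell}+e^{-K}$ for each index and step. Property (b) is Lemma \ref{l:gram}. For (c), any $Z\in[0,1]$ satisfies $\bbE e^{-Z}\le e^{-\bbE Z/2}$ and $\bbE e^{Z}\le e^{2\bbE Z}$. The maximal inequality for the resulting exponential supermartingales bounds each failure probability by $e^{-\ell}$. Altogether, $\bbP(\mathcal G)\ge1-D^{-3}$.

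\emph{Part 4: each coordinate has little total influence.}
On $\mathcal G$, we show by induction that at every step and for every $j\in U$,
\begin{equation}\label{inv}
\xi_j^2\le\Theta/D^2,\qquad\text{and at least $B/2$ batches are fresh for $j$.}
\end{equation}
This is true at the first step. Suppose that it holds through step $n$. Implied constants in this part do not depend on $c_1$, $c_2$ or $D_0$.

At each of these steps, write
\begin{equation}\label{split}
r_b=(I-\Pi_b)v+\rho,\qquad v=\sum_{j\in U}x_j\nu_j\,a_{b,j}\otimes u_j,\qquad\rho=(I-\Pi_b)W_bx_S .
\end{equation}
Since $(I-\Pi_b)W_b=\delta^2W_b(\delta^2I+W_b^*W_b)^{-1}$, we have $\|\rho\|\le\delta/2$. Also $\|v\|\le N\sqrt\Theta/D\le\sqrt\Theta/2$. Therefore $\|r_b\|^2\le\Theta$.

If $\pi_j$ is doubled, then (a) gives $\|z_j(r_b)\|>\gamma\tau/2\ge\tau$, and so $\|u_j\|^2\ge D^{-5}$. By \eqref{bal}, $\pi_j\le2D^5$ before the doubling. Hence each weight is doubled $O(L)$ times. By (a), whenever $X_{j,t}=1$, either $\pi_j$ is doubled or $j$ is accepted. Thus $\sum_{t\le n}X_{j,t}\lesssim L$.

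Put $R_j=(B\Theta)^{-1}\sum_b[r_b]_{b,j}^2$. The law of $\tau$ gives $\bbE_tX_{j,t}\ge R_j/4-D^{-5}$ while $j\in U$. Averaging \eqref{visible} over the fresh batches gives $\xi_j^2/\Theta\le200R_j+2D^{-20}$. Using (c), we obtain the key estimate
\begin{equation}\label{budget}
\sum_{t\le n:\ j\in U}\Big(R_j+\frac{\xi_j^2}{\Theta}\Big)\lesssim L\qquad(j\in U_0).
\end{equation}

Next, $\bbE_tY_{j,t}\le(\xi_j^2/\Theta)\log(1+D^5)$. So (c) and \eqref{budget} give $\sum_{t\le n}Y_{j,t}\lesssim L^2$. Each batch that is no longer fresh contributes at least $2^{-11}$ to this sum. For large $c_1$, at most $B/2$ batches are of this kind.

The first assertion of \eqref{inv} persists within a level, because $\xi_j$ is nonincreasing. If step $n$ ends a level, then \eqref{budget} gives $D^3\xi_j^2/\Theta\lesssim L$. For large $D_0$ we conclude that
\begin{equation}\label{end}
\xi_j^2\le\Theta/(2D^2)\qquad\text{for all $j\in U$ at the end of a level.}
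\end{equation}
This completes the induction.

\emph{Part 5: the total weight is small.}
Assume $U_0\ne\emptyset$. By (a), step $t$ increases $\sum_j\pi_j$ by at most
\[
Z_t=\sum_j\pi_j\,1\{\|z_j(r_{b_t})\|>\gamma\tau_t/2\}.
\]
The law of $\tau$ and \eqref{bal} give
\[
\bbE_tZ_t\le\frac{4}{\gamma^2B\Theta}\sum_b\sum_j\pi_j\|z_j(r_b)\|^2\le\frac8{\gamma^2B\Theta}\sum_b\|r_b\|^2 .
\]
In the notation of \eqref{split}, $\|(I-\Pi_b)v\|^2\le v^*(I-\Pi_b)v\le|v^*r_b|+\|v\|\|\rho\|$. Moreover $|v^*r_b|\le\sum_{j\in U}\xi_j[r_b]_{b,j}$. Hence, on $\mathcal G$,
\[
\|r_b\|^2\le\sum_{j\in U}\big(\xi_j^2+[r_b]_{b,j}^2\big)+\delta\sqrt\Theta .
\]
Since $\delta/\sqrt\Theta\le D^{-10}$, summing over the pass and using \eqref{budget} gives $\sum_t\bbE_tZ_t\lesssim|U_0|L/\gamma^2$. For large $c_2$ this is at most $|U_0|/(100k)$.

Stop the sum $\sum_tZ_t$ just before $\sum_t\bbE_tZ_t$ would exceed $|U_0|/(100k)$, and apply Markov's inequality. The probability that $\mathcal G$ holds and $\sum_tZ_t>|U_0|/(25k)$ is then at most $1/4$.

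\emph{Part 6: conclusion.}
The last level has $\Theta<2D^{20}\delta^2$. On $\mathcal G$, \eqref{end} and the lower bound on $|x_j|$ show that every index still in $U$ satisfies $g_j^*Q^{-1}g_j\le(D\chi)^{-2}$. If also $\sum_tZ_t\le|U_0|/(25k)$, then Lemma \ref{l:count} gives
\[
|U|\le4k\Big(CD^{-2}+ND^{-3}+\frac{|U_0|}{25k}\Big)\le\frac{|U_0|}2 .
\]
Therefore $\bbE[|U|1_{\mathcal G}]\le\frac58|U_0|$ at the end of the pass.

After $\ell$ passes, the probability that $S\ne\Delta$ is at most $D^{-4}+\ell D^{-3}+N(5/8)^\ell\le\varepsilon/2$. By Lemma \ref{l:gram}, with probability at least $1-\varepsilon/2$, least squares on $\Delta$ has error at most $\sqrt2\chi\delta+\delta\le3\chi\delta$. \qed

\begin{corollary}\label{c:exact}
Let $q\ge\alpha(\Delta)$ be an integer and let $\omega\ge1$. Suppose that $x$ has support $\Delta$, with $\|x\|\le1$ and $\min_{j\in\Delta}|x_j|\ge2^{-\omega}$. Suppose also that every linearly independent family of signatures on $\Delta$ has smallest singular value at least $2^{-\omega}$. Given $q,\omega,\varepsilon$, one can recover $x$ exactly, with probability at least $1-\varepsilon$, from
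\[
p\lesssim q\log^5(2N\omega/\varepsilon)
\]
noiseless random sign measurements per sensor, in time polynomial in $N$, $\omega$ and $1/\varepsilon$.
\end{corollary}
\begin{proof}
By Proposition \ref{p:spread}, $\Delta$ is $(\min\{2q,N\},\chi)$-spread with $\log\chi\lesssim\omega\log(2N)$. Apply Theorem \ref{t:sign} with $\log(1/\delta)$ a large constant multiple of $\omega\log(2N)+\log(1/\varepsilon)$.
\end{proof}

For every choice of profiles and every nonzero $x$ in the unit ball, the hypotheses hold for some finite $\omega$. For rational data, $\omega$ is at most polynomial in the bit length.

\subsection{Incoherent and Fourier sampling}
Now let $G$ be any isotropic distribution with coherence $\mu$. Its coordinates may be strongly dependent, so we cannot reuse samples as above. Instead we design a decoder that needs few adaptive rounds. Let $0<\beta\le1$ satisfy
\begin{equation}\label{beta}
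\bbE|a^*w|\ge\beta\|w\|\qquad\text{for all $w$ supported on }\Delta .
\end{equation}

\begin{theorem}\label{t:gen}
Given $k,\chi,\mu,\beta,\delta,\varepsilon$, put $\Gamma=64N\chi^2/\delta$ and $L=\log(N\varepsilon^{-1}\log\Gamma)$. There are an integer
\[
p\lesssim\mu\beta^{-2}\,k\,L^5\log\Gamma
\]
and a decoder, running in time polynomial in $N$ and $p$, with the following property. Fix any profiles, any $(k,\chi)$-spread set $\Delta$ satisfying \eqref{beta}, and any $x$ with support $\Delta$ and $\|x\|_\infty\le1$. Let $e=0$. With probability at least $1-\varepsilon$, the output $\hat x$ is supported in $\Delta$ and $\|\hat x-x\|_\infty\le\delta$. If $\delta<\min_{j\in\Delta}|x_j|$, then on the same event least squares on the support of $\hat x$ returns $x$ exactly.
\end{theorem}

\begin{proof}
\emph{Estimates from new samples.}
The decoder keeps an estimate $\hat x$ and a matrix $Q=I+\sum_j\theta_jg_jg_j^*$ with $\theta_j\ge0$. Write
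\[
r=x-\hat x,\qquad m_j=g_j^*Q^{-1}g_j,\qquad\Sigma=\sum_i|r_i|^2g_ig_i^* .
\]
From a new row $a^*$ and its $C$ measurements, it can compute
\[
Z_j=m_j^{-1/2}g_j^*Q^{-1}\sum_i\overline{a_i}\,r_ig_i .
\]
Isotropy gives
\[
\bbE[a_jZ_j]=r_j\sqrt{m_j},\qquad v_j^2:=\bbE|Z_j|^2=m_j^{-1}g_j^*Q^{-1}\Sigma Q^{-1}g_j .
\]
If $r$ is supported in $\Delta$, then \eqref{beta} gives $\beta v_j\le\bbE|Z_j|\le v_j$.

From $K\gtrsim\ell$ samples, the median of means estimates the mean of a real variable of variance $v^2$ to within $O(v\sqrt{\ell/K})$, with probability at least $1-e^{-\ell}$ \cite{LM}. Fix $\gamma\ge1$, take $\ell$ to be a large multiple of $L$, and take $K$ to be a large multiple of $\mu\beta^{-2}\gamma^2\ell$. Apply this estimator to $|Z_j|$ and to the real and imaginary parts of $a_jZ_j$. Except with probability $3Ne^{-\ell}$, we obtain $\hat v_j$ and $\hat\rho_j$ with
\begin{equation}\label{mom}
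\beta v_j/2\le\hat v_j\le2v_j,\qquad|\hat\rho_j-r_j\sqrt{m_j}|\le\beta v_j/(4\gamma)\qquad\text{for all }j .
\end{equation}

\emph{The decoder.}
For a large universal constant $c$, set
\[
J=\lfloor\log_2N\rfloor+1,\quad\gamma^2=ckJ,\quad E=\lceil(J+2)\log_2\Gamma\rceil,\quad\kappa=\frac1{N^2E},\quad\eta_i=\Gamma^{i-J-1}.
\]
Start with $\hat x=0$ and run stages $i=1,\ldots,J$. In stage $i$, keep $\hat x$ but reset all $\theta_j$ to zero. Run through the levels $\tau=1,1/2,\ldots$ as long as $\tau\ge\sqrt N\eta_{i-1}$. There are at most $E$ of them.

At each level, first add $\kappa/m_j$ to every $\theta_j$, simultaneously. Then perform $\lceil\log_2(4/\kappa)\rceil$ rounds. A round uses $K$ new rows to compute the estimates above, and then does the following for all $j$ simultaneously:
\begin{itemize}
\item if $\hat v_j>\gamma\tau$, double $\theta_j$;
\item otherwise, if $|\hat\rho_j|>\tau$, add $\hat\rho_j/\sqrt{m_j}$ to $\hat x_j$.
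\end{itemize}
The number of rows is $JE\lceil\log_2(4/\kappa)\rceil K\lesssim\mu\beta^{-2}kL^5\log\Gamma$.

\emph{Progress within a level.}
If $\hat v_j\le\gamma\tau$, then \eqref{mom} gives $|\hat\rho_j-r_j\sqrt{m_j}|\le\tau/2$. So an update of $\hat x_j$ takes $|r_j|\sqrt{m_j}$ from above $\tau/2$ to at most $\tau/2$. If there is no update, then $|r_j|\sqrt{m_j}\le3\tau/2$. In particular, $|r_j|$ never increases, and $r$ stays supported in $\Delta$. By induction and a union bound, \eqref{mom} holds in all rounds with probability at least $1-\varepsilon/2$. We work on this event.

We claim that $|r_j|\sqrt{m_j}\le4\tau$ at the start of each level, and $|r_j|\sqrt{m_j}\le2\tau$ at its end. The first bound holds for $\tau=1$. At later levels it follows from the second bound for the preceding level. For the second bound, note that $m_j$ is nonincreasing within a stage. If $\hat v_j\le\gamma\tau$ in some round, the previous paragraph applies. Otherwise $\theta_j$ is doubled in every round. As $m_j\le1/\theta_j$, the value of $m_j$ then falls by a factor of at least four. This proves the claim.

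\emph{The cost of a stage.}
Let $n_i=\#\{j:|r_j|>\eta_i\}$ at the end of stage $i$, and define $n_0$ likewise at the start. If $n_{i-1}=0$ then $n_i=0$, so suppose that $n_{i-1}\ge1$. At the start of a level of stage $i$,
\[
\tr(Q^{-1}\Sigma)=\sum_j|r_j|^2m_j\le16\tau^2n_{i-1}+N\eta_{i-1}^2\le17\tau^2n_{i-1}.
\]
A round adds to $Q$ the matrix $P=\sum_j\theta_jg_jg_j^*\preceq Q$, where the sum is over the doubled indices. This increases $\log\det Q$ by at most $\sum_j\theta_jm_j$, with the same range of summation. Since $(Q+P)^{-1}\preceq Q^{-1}-\frac12Q^{-1}PQ^{-1}$, it decreases $\tr(Q^{-1}\Sigma)$ by at least
\[
\frac12\sum_j\theta_jm_jv_j^2\ge\frac{\gamma^2\tau^2}8\sum_j\theta_jm_j .
\]
No operation within a level increases this trace. Hence the rounds of one level add at most $136\,n_{i-1}/\gamma^2$ to $\log\det Q$. The initial increments add at most $N\kappa$ per level. At the end of the stage,
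\begin{equation}\label{det}
\log\det Q\le1/N+136\,En_{i-1}/\gamma^2 .
\end{equation}

\emph{Halving the number of large errors.}
At the end of stage $i$ we have $|r_j|\sqrt{m_j}\le4\sqrt N\eta_{i-1}$. So $|r_j|>\eta_i$ implies $\chi^2m_j\le1/\Gamma$.

Let $M=Q_*^{1/2}Q^{-1}Q_*^{1/2}$, and let $\phi(t)=\max\{0,-\log t\}$, which is convex and nonincreasing. We have $w_j^*Mw_j\le\chi^2m_j$. The eigenvalues of $M$ dominate those of $Q^{-1}$, because $Q_*\succeq I$. By Jensen's inequality and Definition \ref{d:spread},
\[
n_i\log\Gamma\le\sum_{j\in\Delta}\phi(w_j^*Mw_j)\le k\tr\phi(M)\le k\log\det Q .
\]
Recall that $k\le N$ and $\log\Gamma\ge4$. For large $c$, \eqref{det} now gives $n_i\le1/4+n_{i-1}/4\le n_{i-1}/2$. Thus $n_J=0$, and $\|r\|_\infty\le1/\Gamma\le\delta$.

If $\delta<\min_{j\in\Delta}|x_j|$, then $\hat x$ has support exactly $\Delta$. By Lemma \ref{l:gram}, $A_\Delta$ is injective with probability at least $1-\varepsilon/2$, which gives the last assertion.
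\end{proof}

For random signs, \eqref{beta} holds with a universal $\beta$ by Khintchine's inequality. For Fourier sampling, it can force $\beta$ to be small on special supports such as Dirac combs. It holds with a logarithmic loss on random supports, as we now recall. Sharper statements of this type appear in \cite{GMPT}.

\begin{corollary}\label{c:fourier}
Let $a^*$ be $\sqrt N$ times a uniformly chosen row of the unitary discrete Fourier matrix $\Phi$, in any spatial dimension. Let $\Delta$ contain each index $j$ independently, with an arbitrary probability $\rho_j\le1/2$. With probability at least $1-\varepsilon$ over $\Delta$, condition \eqref{beta} holds with $\beta^{-2}\lesssim\log^4(2N/\varepsilon)$. For such $\Delta$, Theorem \ref{t:gen} applies with
\[
p\lesssim kL^9\log\Gamma
\]
to all profiles for which $\Delta$ is $(k,\chi)$-spread, and to any values of the nonzero entries.
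\end{corollary}
\begin{proof}
Since $\beta=N^{-1/2}$ is always admissible, we may assume that $N$ exceeds a large multiple of $\log^4(2N/\varepsilon)$. Draw a Poisson number of independent uniform indices, with mean $N\log2$. Each index is then drawn with probability $1/2$, independently of the others. So we can couple the draws with $\Delta$ in such a way that none lies in $\Delta$. Except with probability $\varepsilon/2$, there are at least $N/2$ draws.

By \cite[Thm.~12.32]{FR}, with probability at least $1-\varepsilon/2$, the rows of $\Phi^*$ given by the first $\lceil N/2\rceil$ draws form, after normalization, a matrix with restricted isometry constant $\delta_{2t}\le1/2$. Here $t\gtrsim N/\log^4(2N/\varepsilon)$. By \cite[Thm.~6.13]{FR}, every $f$ in its kernel satisfies $\|f\|\le2\|f\|_1/\sqrt t$.

If $w$ is supported on $\Delta$, then $f=\Phi w$ lies in this kernel. Hence $\bbE|a^*w|=\|f\|_1/\sqrt N\ge\frac12\sqrt{t/N}\,\|w\|$.
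\end{proof}

The probabilities $\rho_j$ may vanish outside any chosen region. Thus the support may be a random half of an arbitrarily tight cluster.

\subsection{Discussion}
Proposition \ref{p:lower} and Corollary \ref{c:exact} determine the number of measurements per sensor, up to logarithms, for every diagonal profile. Linear dependence among the signatures decides how many measurements are needed. The angles between them affect mainly the tolerable noise. Theorem \ref{t:sign} expresses this as a trade-off: allowing a larger noise amplification $\chi$ lowers $k$ from the spectral norm of the Gram matrix towards $\alpha(\Delta)$.

The results have limitations. Like those of \cite{CA16}, they are nonuniform. Theorem \ref{t:sign} needs a polynomial gap between the noise and the entries on $\Delta$, and Theorem \ref{t:gen} is stated for exact data. When $\Upsilon_{\mathrm{identical}}$ and $\lambda$ are bounded, the guarantee of \cite{CA16} has fewer logarithms and needs no gap. We have not optimized any exponent, and the first decoder is not practical as written. We do not know whether condition \eqref{beta} or the factor $\log\Gamma$ can be removed for Fourier sampling.

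\section{Examples of diagonal sensor profiles}

\subsection{Profiles in general position}
Suppose that any $C$ signatures are linearly independent, as is true for almost every choice of profiles. Then $\alpha(\Delta)=\max\{1,s/C\}$ for \emph{every} support of size $s$. Corollary \ref{c:exact} gives
\[
m=pC\lesssim(s+C)\log^5(2N\omega/\varepsilon).
\]
For $s\ge C$ this is optimal recovery in the sense of \cite{CA16}, with no assumption on how the support is distributed.

A smooth example is $h_{c,j}=C^{-1/2}\exp(2\pi\mathrm i\,cj/N)$. The Vandermonde determinant formula shows that these signatures are in general position, and that their conditioning contributes only $N^{O(1)}$ to $\omega$. If $\Delta$ is an interval of length $s\le N/(10C)$, then $|g_i^*g_j|\ge1/2$ on $\Delta$. The conditions of \cite{CA16,ABB} then require $p\gtrsim s$, whereas $1+s/C$ suffices up to logarithms. The noise must be very small in this example. In the next one, polynomially small noise is allowed.

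\subsection{A profile for which basis pursuit fails}
Let $C=s+1$, and let $f_0,\ldots,f_s$ be the canonical basis of $\bbC^C$. On $\Delta=\{1,\ldots,s\}$, take
\[
g_j=\sqrt{1-1/s}\,f_0+s^{-1/2}f_j .
\]
For each $c=0,\ldots,s$, add $s^2$ further coordinates with signature $f_c$. Let $x=s^{-1/2}1_\Delta$.

With $Q_*=\mathrm{diag}(s^2,1,\ldots,1)$, each $w_j$ is proportional to $tf_0+f_j$, where $t^2\le1/s$. So $\Delta$ is $(2,s)$-spread. For fixed $\varepsilon$, Theorem \ref{t:sign} recovers the support of $x$ from $p\lesssim\log^5s$ measurements per sensor, even with noise of size $s^{-O(1)}$.

\begin{proposition}\label{p:bp}
For these profiles, random sign sampling, large $s$ and $p\le s/50$, with probability at least $0.9$ the vector $x$ does not minimize $\|z\|_1$ subject to $Az=Ax$.
\end{proposition}
\begin{proof}
Let $a_j$ be the columns of $\tilde A$, and let $E_c$ be the $p\times s^2$ submatrix of columns with signature $f_c$. The matrix Chernoff inequality gives $E_cE_c^*\succeq(s^2/2p)I$ for all $c$, except with probability $(s+1)pe^{-s^2/(8p)}$. On this event, each $v\in\bbC^p$ equals $E_cz$ for some $z$ with $\|z\|_1\le s\|z\|\le\sqrt{2p}\,\|v\|$.

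By Markov's inequality, $\|\sum_{j\le s}a_j\|<4\sqrt s$ with probability at least $15/16$. Now
\[
\sqrt s\,Ax=\sqrt{1-1/s}\,\Big(\sum_{j\le s}a_j\Big)\otimes f_0+s^{-1/2}\sum_{j\le s}a_j\otimes f_j .
\]
Representing each term by the additional columns gives a feasible $z$ with
\[
\sqrt s\,\|z\|_1<\sqrt{2p}\,(4\sqrt s+\sqrt s)\le s=\sqrt s\,\|x\|_1 .\qedhere
\]
\end{proof}

Thus the loss of a factor of order $C$ in the earlier guarantees can be a real feature of basis pursuit, and a different decoder removes it up to logarithms.

\end{document}
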